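\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\LARGE \bf Sharp Lower Bounds on the Order of\\ Symmetry-Preserving Observers of a Constant State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are established on the order of a symmetry-preserving observer of a constant unmeasured state, such as a steady wind. The observer may evolve on any manifold with any smooth group action. For the sensor $y=u\tp x$ with $x\in\R^n$, convergence is required under finite-energy noise for every input, bounded or not, that repeats an exciting segment infinitely often. Then $n$ states suffice, but the least order of a time-invariant observer that preserves all affine symmetries is exactly $n(n+3)/2$, the order of the Kalman filter. A second result concerns a compact group $G$ of positive dimension that acts transitively and effectively on the unknown, and a sampled integrating sensor whose responses span a dense space of functions. A symmetry-preserving observer that converges for all persistent inputs then needs at least $\dim G$ states, and none with a Euclidean state space converges from every initial state. Two states suffice without symmetry, and $\dim G+2$ suffice with it. Wind direction estimation serves as an example.
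\end{abstract}

\section{INTRODUCTION}

Symmetry is one of the few general principles available for designing nonlinear observers. Aghannan and Rouchon~\cite{aghannan} used the coordinate invariance of Lagrangian systems, and Bonnabel et~al.~\cite{bonnabel} described the observers that inherit a Lie group symmetry from the plant. The invariant extended Kalman filter~\cite{barrau} and the equivariant filter~\cite{vangoor} grew out of this work. Each of these methods restricts the search to symmetry-preserving observers in return for simpler error dynamics.

Each method also obtains a group element, or \emph{frame}, from somewhere. In~\cite{bonnabel}, the frame is computed from the state estimate. Mahony et~al.~\cite{mahony} place the observer state on the group itself, which may be much larger than the state space of the plant. Hopwood and Woolsey~\cite{hopwood}, motivated by wind estimation, compute the frame from the measurement, and their observer has only as many states as there are unknowns. Their construction raises the question of what happens when no frame is measured. Must the observer store one, or can a small observer always be replaced by a small symmetry-preserving one?

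Existing results do not answer this question. Minimal order has been studied in detail for linear time-invariant plants without a symmetry constraint (see~\cite{fernando} and its references). The cost of affine invariance is known for particular algorithms. Ensemble methods stay in the span of the initial ensemble, so its size must grow with the dimension~\cite{goodman,iglesias}, and invariant online Newton methods store a full matrix~\cite{luo}. For static maps, it is known that equivariance cannot break a symmetry of the argument~\cite{smidt} and that continuous frames may not exist~\cite{dym}. An observer, however, can accumulate asymmetry from its inputs over time. We are not aware of a published result that separates the least order of symmetry-preserving observers, over all architectures, from the least order of unconstrained ones.

In this paper, we prove two such separations for a constant unknown $x\in\R^n$. The first concerns noncompact groups of affine maps. Convergence is required under finite-energy noise for all inputs, not necessarily bounded, that repeat a given segment infinitely often. Theorem~\ref{thm:noncompact} gives a lower bound for any continuous sensor with an invariant residual. For the linear sensor and the full affine group, Theorem~\ref{thm:kalman} shows that the least order of a time-invariant observer is exactly $n(n+3)/2$, although $n$ states suffice without this symmetry. Under additional hypotheses of robustness, global convergence, and connectedness, Theorem~\ref{thm:riccati} shows that an observer of this order obeys a Riccati-type equation. Neither probability nor optimality enters the derivation.

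The second separation concerns a compact group $G$ of positive dimension acting transitively and effectively on the unknown, with a sampled integrating sensor that satisfies a density condition. Theorem~\ref{thm:compact} shows that a persistent input can preserve a rotational symmetry of the observer state at every sample time. An observer that converges for all persistent inputs therefore needs $\dim G$ states, and it cannot converge globally on any $\R^q$. Theorem~\ref{thm:upper} attains this order to within two states.

Section~\ref{sec:prelim} fixes the terminology. Sections~\ref{sec:noncompact} and~\ref{sec:kalman} treat noncompact symmetry, and Section~\ref{sec:compact} treats compact symmetry. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Transformation Groups and Stabilizers~\cite{bredon}}

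All group actions are denoted by a dot. If a Lie group $G$ acts smoothly on a manifold $\Z$, the \emph{stabilizer} of $z$ is the closed subgroup $G_z=\{g \mid g\cdot z=z\}$. A moving frame on $\Z$ requires trivial stabilizers, so $G_z$ measures how much of a frame the point $z$ fails to record. The map $g\mapsto g\cdot z$ has constant rank $\dim G-\dim G_z$. Therefore,
\begin{equation}\label{eq:orbit}
\dim\Z\geq\dim G-\dim G_z
\end{equation}
If equality holds, this map is a submersion and the orbit of $z$ is open.

Let $d(G)$ be $\dim G$ minus the largest dimension of a compact subgroup of $G$. For the group $\Aff(n)$ of invertible affine maps of $\R^n$,
\begin{equation*}
d(\Aff(n))=n^2+n-\tfrac12n(n-1)=\tfrac12n(n+3)
\end{equation*}
We will use the following fact.
\begin{itemize}
\item[(C)] A closed subgroup of $\Aff(n)$ is compact if it preserves a bounded set whose affine hull is $\R^n$.
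\end{itemize}
Indeed, the elements of the subgroup and their inverses are uniformly bounded on $n+1$ affinely independent points.

We also need a known form of the Borsuk--Ulam theorem (cf.~\cite{fadell}), whose short proof is included. A circle group $C$, identified with the unit complex numbers, acts on $S^{2N-1}\subset\mathbb{C}^N$ by multiplication.
\begin{lemma}\label{lem:borsuk}
Let $C$ act smoothly on a $q$-dimensional manifold $\Z$, and let $2N-1>q$. The image of every continuous equivariant map $F:S^{2N-1}\to\Z$ contains a fixed point of $C$. In particular, every smooth circle action on $\R^q$ has a fixed point.
\end{lemma}
\begin{proof}
Suppose $F$ maps into the open invariant set on which the generator $X$ of the action does not vanish. By equivariant approximation~\cite[Ch.~VI]{bredon}, we may take $F$ to be smooth. An invariant Riemannian metric gives an invariant one-form $\eta$ on this set with $\eta(X)=1$. Then $F^*\eta$ is a connection form on the Hopf bundle, so
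\begin{equation*}
\int_{S^{2N-1}}F^*\big(\eta\wedge(\mathrm{d}\eta)^{N-1}\big)=\pm(2\pi)^N
\end{equation*}
This is impossible, since every form of degree $2N-1$ on $\Z$ is zero. If $\Z=\R^q$, the associated bundle over $S^{2N-1}/C$ with fiber $\Z$ has a section because the fiber is contractible. Such a section is an equivariant map $F$.
\end{proof}

\subsection{Symmetry-Preserving Observers~\cite{bonnabel,mahony,hopwood}}

Let $G$ act on the constant unknown $x\in\R^n$ and on the pairs $(u,y)$ of input and measurement values. An \emph{observer of order $q$} is a system
\begin{equation}\label{eq:observer}
\dot z=\alpha(z,u,y),\qquad \hat x=\rho(z)\in\R^n
\end{equation}
on a $q$-dimensional manifold $\Z$ that has unique forward solutions for all piecewise continuous signals $u$ and $y$.
\begin{definition}\label{def:symmetric}
The observer~\eqref{eq:observer} is \emph{symmetry-preserving} if there is a smooth action of $G$ on $\Z$ such that
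\begin{align*}
\alpha\big(g\cdot z,\,g\cdot(u,y)\big)&=\mathrm{T}_zg\,\big(\alpha(z,u,y)\big)\\
\rho(g\cdot z)&=g\cdot\rho(z)
\end{align*}
where $\mathrm{T}_zg$ is the tangent map of the action of $g$.
\end{definition}

The designer is free to choose both $\Z$ and the action. An observer $\hat x=z+\beta(y)$ that uses a measured state $y$, as in~\cite{hopwood}, takes the form~\eqref{eq:observer} when $(z,y)$ is regarded as its state and $\dot y$ as its measurement. A measured frame is thus a part of the state that need not be stored.

Storing a whole group element, in the spirit of~\cite{mahony}, always restores symmetry.
\begin{proposition}\label{prop:lift}
Suppose an observer of order $q$ converges from every initial state for a $G$-invariant class of experiments $(x,u,y)$. Then so does a symmetry-preserving observer of order $q+\dim G$.
\end{proposition}
\begin{proof}
On $G\times\Z$, with $G$ multiplying the first factor on the left, take
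\begin{equation*}
\dot g=0,\quad \dot z=\alpha\big(z,\,g^{-1}\cdot(u,y)\big),\quad \hat x=g\cdot\rho(z)
\end{equation*}
This system satisfies Definition~\ref{def:symmetric}. It runs the original observer on a transformed experiment, so $\rho(z)\to g^{-1}\cdot x$.
\end{proof}

The rest of the paper determines how much of this cost is unavoidable.

\section{NONCOMPACT SYMMETRY}\label{sec:noncompact}

Consider the system
\begin{equation}\label{eq:system}
\dot x=0,\qquad y=h(x,u)+\nu
\end{equation}
where $x\in\R^n$, the input takes values in a metric space $\U$, the map $h:\R^n\times\U\to\R^p$ is continuous, and $\nu$ is noise. All signals are piecewise continuous.
\begin{assumption}\label{ass:affine}
The group $G$ is a closed subgroup of $\Aff(n)$. It acts continuously on the pairs $(u,y)$, and $|y-h(x,u)|$ is invariant under its simultaneous action on $x$ and $(u,y)$.
\end{assumption}

Fix an input segment $u^\star$ of finite, positive duration. An input is \emph{recurrent} if it contains infinitely many disjoint copies of $u^\star$. It is unrestricted between the copies.
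\begin{definition}\label{def:consistent}
An observer is \emph{consistent from} $z_0$ if $z(0)=z_0$ implies $\hat x(t)\to x$ for every $x$, every recurrent input, and every noise with $\int_0^\infty|\nu|^2\,\mathrm{d}t<\infty$.
\end{definition}

A \emph{record} $r$ is a pair of signals $(u,y)$ on a compact interval, possibly of length zero. Let $z[r]$ be the state reached from $z$ by processing $r$, and let
\begin{equation*}
J(r,x)=\int|y-h(x,u)|^2\,\mathrm{d}t
\end{equation*}
be the noise energy with which $x$ explains $r$. The function $J$ is continuous in $x$, additive under concatenation of records, and $G$-invariant. Since $J$ is finite, consistency from $z$ implies consistency from $z[r]$. Define
\begin{equation*}
\Reach_\delta(z,x)=\{\rho(z[r]) \mid J(r,x)<\delta\}
\end{equation*}
This set contains $\rho(z)$. For a symmetry-preserving observer,
\begin{equation}\label{eq:reach}
\Reach_\delta(g\cdot z,\,g\cdot x)=g\cdot\Reach_\delta(z,x)
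\end{equation}

We call the observer \emph{energy-bounded} if $\Reach_\delta(z,\rho(z))$ is bounded for all $z$ and $\delta$. That is, noise of given energy can move a correct estimate only a bounded distance, whatever the input. This property is assumed only where stated, because consistency alone implies a weak version of it. For an open ball $B\subset\R^n$ and $\delta>0$, call $(z,B,\delta)$ \emph{locked} if the observer is consistent from $z$ and $\bigcup_{x\in B}\Reach_\delta(z,x)$ is bounded. The next proof adapts the locking argument of Blum and Blum~\cite{blum} from inductive inference.
\begin{lemma}\label{lem:lock}
An observer that is consistent from some state has a locked triple.
\end{lemma}
\begin{proof}
Suppose there is none. Start with a state $z_0$ from which the observer is consistent and with any open ball $B_0$. Given $z_k$ and $B_k$, the triple $(z_k,B_k,2^{-k})$ is not locked. Hence, there are $x_k\in B_k$ and a record $r_k$ with
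\begin{equation*}
J(r_k,x_k)<2^{-k},\qquad |\rho(z_k[r_k])|>k
\end{equation*}
Let $r_k'$ consist of $r_k$ followed by the record $(u^\star,h(x_k,u^\star))$, and set $z_{k+1}=z_k[r_k']$. Since $J(r_k',x_k)<2^{-k}$, there is an open ball $B_{k+1}$, with closure in $B_k$, on which $J(r_k',\cdot)<2^{-k}$.

The balls have a common point $x$. The concatenation of all the $r_k'$ is an experiment with true state $x$, a recurrent input, and noise energy at most two. Its estimate is unbounded, which contradicts consistency.
\end{proof}

\begin{lemma}\label{lem:compact}
Suppose Assumption~\ref{ass:affine} holds and $(z,B,\delta)$ is locked for a symmetry-preserving observer. Then the stabilizer $G_{(z,x)}$ of $(z,x)\in\Z\times\R^n$ is compact for all $x$ in a nonempty open subset of $B$.
\end{lemma}
\begin{proof}
Let $E(x)$ be the affine hull of $\Reach_\delta(z,x)$. When $u^\star$ is repeated without noise, the estimate stays in $E(x)$ and tends to $x$. Thus, $x\in E(x)$.

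Choose $x_0\in B$ to maximize $\dim E(x_0)$, and choose finitely many records $r_i$ with $J(r_i,x_0)<\delta$ whose estimates $\rho(z[r_i])$ span $E(x_0)$. These strict inequalities persist on an open neighborhood $B'\subset B$ of $x_0$. For $x\in B'$, we therefore have $E(x)\supset E(x_0)$, with equality by maximality. It follows that $B'\subset E(x_0)$, so $E(x)=\R^n$ on $B'$. By~\eqref{eq:reach}, $G_{(z,x)}$ preserves the bounded set $\Reach_\delta(z,x)$, and (C) applies.
\end{proof}

\begin{theorem}\label{thm:noncompact}
Under Assumption~\ref{ass:affine}, a symmetry-preserving observer that is consistent from some state $z_0$ has order
\begin{equation*}
q\geq d(G)-n
\end{equation*}
If it is also energy-bounded, then $G_{z_0}$ is compact and $q\geq d(G)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:lock} and~\ref{lem:compact}, some point of $\Z\times\R^n$ has a compact stabilizer. Hence, \eqref{eq:orbit} gives $q+n\geq d(G)$.

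By consistency, finite records drive the estimate from $\rho(z_0)$ arbitrarily close to any given point. Therefore, $\Reach_\delta(z_0,\rho(z_0))$ has affine hull $\R^n$ for large $\delta$. The group $G_{z_0}$ fixes $\rho(z_0)$ and so preserves this set. If the observer is energy-bounded, then (C) and~\eqref{eq:orbit} give the second claim.
\end{proof}

\section{COORDINATE-FREE OBSERVERS}\label{sec:kalman}

We now specialize~\eqref{eq:system} to the linear sensor
\begin{equation}\label{eq:linear}
y=u\tp x+\nu,\qquad u\in\R^n
\end{equation}
and assume that $\int u^\star(u^\star)\tp\mathrm{d}t$ is positive definite. Every affine change of coordinates is a symmetry, acting by
\begin{equation*}
x\mapsto Mx+\tau,\quad u\mapsto M^{-\mathsf{T}}u,\quad y\mapsto y+u\tp M^{-1}\tau
\end{equation*}
Two classical observers are given by
\begin{equation}\label{eq:classical}
\dot{\hat x}=Pu\,(y-u\tp\hat x),\qquad \dot P=-\sigma Puu\tp P
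\end{equation}
where $P$ is symmetric and positive definite. The choice $\sigma=0$ is the gradient observer, and $\sigma=1$ is the Kalman filter. Both are symmetry-preserving when $P$ is counted as a state and transforms to $MPM\tp$. The next lemma rests on a standard energy inequality (cf.~\cite{hassibi}).
\begin{lemma}\label{lem:classical}
For $\sigma\in\{0,1\}$, the observer~\eqref{eq:classical} is energy-bounded and is consistent from every state.
\end{lemma}
\begin{proof}
We have $\frac{\mathrm{d}}{\mathrm{d}t}P^{-1}=\sigma uu\tp$. With $e=\hat x-x$ and $V=e\tp P^{-1}e$,
\begin{equation*}
\dot V=(\sigma-2)(u\tp e)^2+2\nu\,u\tp e\leq(\sigma-1)(u\tp e)^2+\nu^2
\end{equation*}
Since $P(t)\preceq P(0)$, the observer is energy-bounded. If $\sigma=1$, then $V$ is bounded while the least eigenvalue of $P^{-1}$ diverges, so $e\to0$. If $\sigma=0$, then $V$ converges and $u\tp e$ is square integrable. On the $k$th copy of $u^\star$, both $\int(u\tp e)^2$ and $\int|\dot e|$ therefore tend to zero as $k\to\infty$. Positive definiteness gives $e\to0$ along these copies, so the limit of $V$ is zero.
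\end{proof}

With $P$ fixed at the identity, the gradient observer has order $n$ and preserves the Euclidean motions. The following theorem gives the cost of preserving more.
\begin{theorem}\label{thm:kalman}
Consider the sensor~\eqref{eq:linear}.
\begin{itemize}
\item[(i)] For $G=\Aff(n)$, the least order of a symmetry-preserving observer that is consistent from at least one state is $n(n+3)/2$.
\item[(ii)] For every closed $G\subset\Aff(n)$ that contains the translations, the least order of such an observer that is also energy-bounded is $d(G)$.
\end{itemize}
In both cases, the least order is attained by an observer that is consistent from every state.
\end{theorem}
\begin{proof}
For (ii), write $G=G_0\ltimes\R^n$ with $G_0\subset\mathsf{GL}(n)$, so that $d(G)=n+d(G_0)$. Let $P_0$ be a positive definite matrix fixed by a compact subgroup of $G_0$ of largest dimension. Its stabilizer is compact, so its $G_0$-orbit has dimension $d(G_0)$. The gradient observer with $P$ on this orbit has order $d(G)$. The matching lower bound is Theorem~\ref{thm:noncompact}.

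For (i), the observers~\eqref{eq:classical} have the stated order. Suppose a consistent symmetry-preserving observer has order $q\leq n(n+3)/2-1$.

\emph{Step 1: Locked states have open orbits.}
Let $(z,B,\delta)$ be any locked triple. By Lemma~\ref{lem:compact}, there is $x\in B$ with $x\neq\rho(z)$ such that $G_{(z,x)}$ is compact. This group fixes the two points $x$ and $\rho(z)$, so it is conjugate to a subgroup of $\mathsf{O}(n-1)$. The orbit of $(z,x)$ thus has dimension at least
\begin{equation*}
n^2+n-\tfrac12(n-1)(n-2)=n+\tfrac12n(n+3)-1\geq n+q
\end{equation*}
Therefore, $g\mapsto g\cdot(z,x)$ is a submersion into $\Z\times\R^n$, and the orbit of $z$ is open in $\Z$.

By Lemma~\ref{lem:lock}, we may fix such $z$, $B$, $\delta$, and $x$. Let $z(t)$ be the trajectory from $z$ when the true state is $x$ and $u^\star$ is repeated without noise. Let $r_{s,t}$ be its record on $[s,t]$. For each $t$, there is a ball $B_t\subset B$ about $x$ on which $J(r_{0,t},\cdot)<\delta/2$. For $x'\in B_t$,
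\begin{equation*}
\Reach_{\delta/2}(z(t),x')\subset\Reach_\delta(z,x')
\end{equation*}
so $(z(t),B_t,\delta/2)$ is locked. Every $z(t)$ therefore has an open orbit. Since distinct orbits are disjoint and the trajectory is connected, $z(t)$ stays in the orbit of $z$.

\emph{Step 2: An affine subspace is conserved.}
For $z'$ in this orbit, let $A(z')$ be the affine hull of $\Reach_\delta(z',\rho(z'))$. By~\eqref{eq:reach}, $A(g\cdot z')=g\cdot A(z')$. Fix $s\geq0$. For $t$ near $s$, we can write $z(t)=g_t\cdot z(s)$, where $g_t$ tends to the identity as $t\to s$. In particular, $A(z(t))$ has constant dimension and depends continuously on $t$.

Put $\hat x_s=\rho(z(s))$. Choose finitely many records $r_i$ with $J(r_i,\hat x_s)<\delta$ such that the points $p_i=\rho(z(s)[r_i])$ span $A(z(s))$. Starting from $z(s)$, the record $r_{s,t}$ followed by $g_t\cdot r_i$ produces the estimate $g_t\cdot p_i$. Its energy relative to $\hat x_s$ is
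\begin{equation*}
J(r_{s,t},\hat x_s)+J(r_i,\,g_t^{-1}\cdot\hat x_s)
\end{equation*}
which is less than $\delta$ when $t\geq s$ is close to $s$. For such $t$,
\begin{equation*}
A(z(t))=g_t\cdot A(z(s))\subset A(z(s))
\end{equation*}
and equality holds because the dimensions agree. A continuous function that is locally constant from the right is constant. Thus, $\rho(z(t))\in A(z(t))=A(z)$ for all $t$, and consistency gives
\begin{equation}\label{eq:inA}
x\in A(z)
\end{equation}

\emph{Step 3: The stabilizer stretches the error.}
Let $\bar x=\rho(z)$. By the submersion in Step~1, some element of the Lie algebra of $G$ has velocity zero at $z$ and velocity $x-\bar x$ at $x$. Its one-parameter group $\gamma_s$ fixes $z$, and hence $\bar x$. Since $\gamma_s$ is affine,
\begin{equation}\label{eq:stretch}
\gamma_s\cdot x=\bar x+\mathrm{e}^{s}(x-\bar x)
\end{equation}
Let $r$ be any record with $J(r,\bar x)<\delta$. As $s\to\infty$,
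\begin{equation*}
J(\gamma_s\cdot r,\,x)=J(r,\,\gamma_{-s}\cdot x)\to J(r,\bar x)
\end{equation*}
Therefore, $\gamma_s\cdot\rho(z[r])=\rho(z[\gamma_s\cdot r])$ lies in the bounded set $\Reach_\delta(z,x)$ for all large $s$. The points whose forward orbits under $\gamma_s$ are bounded form an affine subspace. We have shown that it contains $\Reach_\delta(z,\bar x)$, and so it contains $A(z)$. By~\eqref{eq:inA}, it contains $x$, which contradicts~\eqref{eq:stretch}.
\end{proof}

Symmetry and least order also determine the form of a robust observer.
\begin{theorem}\label{thm:riccati}
Let an observer of order $n(n+3)/2$ for~\eqref{eq:linear} be symmetry-preserving for $\Aff(n)$, energy-bounded, and consistent from every state. If $\Z$ is connected, then the state can be identified with a pair $(\hat x,P)$, where $P$ is positive definite, such that
\begin{equation}\label{eq:riccati}
\dot{\hat x}=k_1Pu,\qquad \dot P=k_2P+k_3Puu\tp P
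\end{equation}
Here, $k_1$, $k_2$, and $k_3$ are scalar functions of the two invariants $u\tp Pu$ and $y-u\tp\hat x$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:noncompact}, every stabilizer is compact. By~\eqref{eq:orbit}, every stabilizer has the dimension of $\mathsf{O}(n)$ and every orbit is open. Hence, $\Z$ is a single orbit, and some state has stabilizer $\mathsf{SO}(n)$ or $\mathsf{O}(n)$. The first case would make $\Z$ disconnected. The estimate at this state is fixed by $\mathsf{O}(n)$ and is therefore zero. We may identify the image of this state under $(M,\tau)$ with $(\hat x,P)=(\tau,MM\tp)$.

At $(0,I)$, the value of $\alpha$ consists of a vector and a symmetric matrix that are fixed by all orthogonal maps fixing $u$. They have the forms $k_1u$ and $k_2I+k_3uu\tp$. By equivariance, the coefficients can be taken to depend only on $|u|^2$ and $y$. The inverse of $(M,\hat x)$ sends $(u,y)$ to $(M\tp u,\,y-u\tp\hat x)$, so transporting these expressions to $(\hat x,P)$ gives~\eqref{eq:riccati}.
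\end{proof}

\section{COMPACT SYMMETRY}\label{sec:compact}

Theorem~\ref{thm:noncompact} assigns no cost to a compact group, and for the linear sensor there is none. A nonlinear sensor can behave very differently. Consider
\begin{equation}\label{eq:sampled}
\dot x=0,\qquad \dot y=h(x,u)
\end{equation}
where $x\in\X$, the input $u\in\U$ is piecewise constant, and $y\in\R$ is sampled without noise at integer times. Write $h_u=h(\cdot,u)$.
\begin{assumption}\label{ass:compact}
The group $G\subset\mathsf{O}(n)$ is closed and has positive dimension, and $\X$ is a connected $G$-orbit that spans $\R^n$. The set $\U$ is a compact metric space with a continuous $G$-action. The map $u\mapsto h_u$ is continuous into $C^1(\X)$, and $h(g\cdot x,g\cdot u)=h(x,u)$. Finally, the functions $h_u$ and the constants span a dense subspace of $C(\X)$.
\end{assumption}

The $k$th measured increment is $y(k+1)-y(k)=a_k(x)$, where
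\begin{equation*}
a_k=\int_k^{k+1}h_{u(t)}\,\mathrm{d}t
\end{equation*}
We call $a_k$ the \emph{response} of the input segment. The responses are the finite convex combinations of the $h_u$. If a segment has response $a$, then its image under $g$ has response $g\cdot a$, defined by $(g\cdot a)(x)=a(g^{-1}\cdot x)$. An input is \emph{persistent at $x$} if there are $L$ and $\mu>0$ such that
\begin{equation}\label{eq:persistent}
\max_{k\leq j<k+L}|a_j(x')-a_j(x)|\geq\mu|x'-x|
\end{equation}
for all $k\geq0$ and $x'\in\X$.

A \emph{sampled observer} on a manifold $\Z$ has the form
\begin{equation*}
\dot z=\alpha(z,u),\qquad z^+=\kappa(z,a_k(x)),\qquad \hat x=\rho(z)
\end{equation*}
where the jump occurs at time $k+1$. We write $z(k)$ for the state after the jump. The field $\alpha$ is continuous, locally Lipschitz in $z$, and forward complete. No regularity is required of $\kappa$ or $\rho$. The observer is symmetry-preserving if $\alpha$ and $\rho$ satisfy Definition~\ref{def:symmetric} and $\kappa(g\cdot z,\Delta)=g\cdot\kappa(z,\Delta)$ for all $\Delta\in\R$. It \emph{converges from} $z_0$ if $z(0)=z_0$ implies $\hat x(k)\to x$ for every $x\in\X$ and every input that is persistent at $x$.

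To apply Lemma~\ref{lem:borsuk}, we need large spheres of input segments that are all informative. Let $\Lip$ denote the Lipschitz constant on $\X$ for the Euclidean distance. It is a continuous, $G$-invariant seminorm on $C^1(\X)$.
\begin{lemma}\label{lem:response}
Under Assumption~\ref{ass:compact}, for every real polynomial $f$ and every $\epsilon>0$, there are a response $b$ and a number $s>0$ with $\Lip(sb-f)<\epsilon$.
\end{lemma}
\begin{proof}
Let $\mathcal{K}$ be the closure in $C^1(\X)$ of the convex cone generated by the $h_u$ and the constants of both signs. It suffices to show that $f\in\mathcal{K}$.

The translates of $f$ span a finite-dimensional representation of $G$. Let $\Pi$ be the projection of $C(\X)$ onto the isotypic components occurring in this representation, together with the constants. Then $\Pi f=f$, and
\begin{equation*}
\Pi a=\int_G\phi(g)\,g\cdot a\,\mathrm{d}g
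\end{equation*}
for a continuous real combination $\phi$ of characters. Since $\X$ is a single orbit, $\Pi$ has finite rank. By density, $f$ is a finite linear combination of a constant and functions $\Pi h_u$.

Adding a constant to $\pm\phi$ makes it positive and changes $\pm\Pi h_u$ by an invariant function, which is constant on $\X$. Since $g\cdot h_u=h_{g\cdot u}$, both $\Pi h_u$ and $-\Pi h_u$ lie in $\mathcal{K}$. Hence, $f\in\mathcal{K}$.
\end{proof}

Let $C\subset G$ be a circle subgroup. The \emph{family} generated by responses $b_1,\dots,b_N$ is
\begin{equation*}
\mathcal{A}=\Big\{\sum_{j=1}^Nt_j\,g_j\cdot b_j ~\Big|~ t_j\geq0,\ \sum_jt_j=1,\ g_j\in C\Big\}
\end{equation*}
It is a compact, $C$-invariant set of responses.
\begin{lemma}\label{lem:families}
Suppose Assumption~\ref{ass:compact} holds. Let $\X_0\subset\X$ be a nonempty compact set containing no fixed point of $C$, and let $N\geq1$. There are $\mu>0$, families $\mathcal{A}_1,\dots,\mathcal{A}_L$ generated by $N$ responses each, and subsets $\mathcal{A}_i'\subset\mathcal{A}_i$ meeting every $C$-orbit in $\mathcal{A}_i$, such that
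\begin{equation*}
\max_i|a^i(x')-a^i(x)|\geq\mu|x'-x|
\end{equation*}
for all $x\in\X_0$, all $x'\in\X$, and all choices $a^i\in\mathcal{A}_i'$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the closure in $\X_0\times\X\times S^{n-1}$ of the set of triples $(x,x',v)$ with $x'\neq x$ and $v=(x'-x)/|x'-x|$. For $\lambda=(x,x',v)\in\Lambda$, set
\begin{equation*}
\lambda(a)=\frac{a(x')-a(x)}{|x'-x|}
\end{equation*}
if $x'\neq x$. If $x'=x$, then $v$ is tangent to $\X$, and we set $\lambda(a)=\mathrm{d}a_x(v)$. The set $\Lambda$ is compact, $\lambda(a)$ is continuous on $\Lambda\times C^1(\X)$, and $|\lambda(a)|\leq\Lip(a)$.

Fix $\lambda=(x,x',v)$, and write $C=\{g_\theta\}$ with $\theta\in\R/2\pi\mathbb{Z}$. A complex function $f$ has \emph{weight} $m$ if $g_\theta\cdot f=\mathrm{e}^{\mathrm{i}m\theta}f$. Choose a basis $\ell_1,\dots,\ell_n$ of the complex-valued linear forms on $\R^n$, each having a weight. Since $C$ does not fix $x$, some linear form $\chi$ of positive weight has $\chi(x)\neq0$.

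For each $k$, the functional $\lambda$ cannot vanish on all of
\begin{equation*}
\chi^k,\ \chi^k\ell_1,\ \dots,\ \chi^k\ell_n
\end{equation*}
Indeed, $\lambda(\chi^k)=0$ implies $\lambda(\chi^k\ell_i)=\chi(x)^k\ell_i(v)$, and $v\neq0$. The weights of these polynomials tend to infinity with $k$. We can therefore choose polynomials $f_1,\dots,f_N$ with distinct positive weights $m_j$ and with $\lambda(f_j)=1$.

By Lemma~\ref{lem:response}, there are responses $b_j$ and numbers $s_j>0$ with $\Lip(s_jb_j-\operatorname{Re}f_j)<\epsilon$, where $\epsilon=1/(2\sqrt{2N})$. Let $\mathcal{A}$ be their family. For $a=\sum_jt_j\,g_{\theta_j}\cdot b_j$ and $w_j=t_j/s_j$,
\begin{equation*}
\Big|\lambda(g_\theta\cdot a)-\sum_jw_j\cos m_j(\theta+\theta_j)\Big|\leq\epsilon\sum_jw_j
\end{equation*}
The root mean square over $\theta$ of the cosine sum is $(\frac12\sum_jw_j^2)^{1/2}\geq2\epsilon\sum_jw_j$. Hence, for some $\theta$,
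\begin{equation*}
|\lambda(g_\theta\cdot a)|\geq\epsilon\sum_jw_j\geq2\mu_\lambda
\end{equation*}
where $2\mu_\lambda=\epsilon/\max_js_j$. Thus, $\mathcal{A}'=\{a\in\mathcal{A} \mid |\lambda(a)|\geq2\mu_\lambda\}$ meets every $C$-orbit in $\mathcal{A}$.

Since $\mathcal{A}$ is compact, $|\lambda'(a)|\geq\mu_\lambda$ for all $a\in\mathcal{A}'$ and all $\lambda'$ in a neighborhood of $\lambda$. Cover $\Lambda$ by finitely many such neighborhoods, take the corresponding families, and let $\mu$ be the least of their constants.
\end{proof}

\begin{theorem}\label{thm:compact}
Suppose Assumption~\ref{ass:compact} holds, and consider a symmetry-preserving sampled observer of order $q$. Let its initial state be fixed by a circle $C\subset G$, and let $\X_0\subset\X$ be a compact set containing no fixed point of $C$. For every $x\in\X_0$, there is an input, persistent at every point of $\X_0$, for which $\inf_k|\hat x(k)-x|>0$. Consequently:
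\begin{itemize}
\item[(i)] If the observer converges from $z_0$, then $G_{z_0}$ is finite and $q\geq\dim G$.
\item[(ii)] If $\Z=\R^q$, then the observer fails to converge from some initial state, whatever $q$ and the action may be.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $N$ with $2N-1>q$, and apply Lemma~\ref{lem:families}. We construct the input one interval at a time, using the $L$ families in cyclic order, so that $C$ fixes every $z(k)$.

Suppose $C$ fixes $z(k)$ and the current family $\mathcal{A}_i$ is generated by $b_1,\dots,b_N$. Let $v_j$ be a piecewise constant segment of unit duration with response $b_j$. For $\zeta\in S^{2N-1}$, form a segment by playing $(\zeta_j/|\zeta_j|)\cdot v_j$, compressed to duration $|\zeta_j|^2$, for $j=1,\dots,N$. Indices with $\zeta_j=0$ are omitted. The response $a_\zeta$ of this segment lies in $\mathcal{A}_i$.

Let $F(\zeta)$ be the observer state at the end of the segment, before the jump. It depends continuously on the durations and rotations, and it does not depend on a rotation whose duration is zero. Thus, $F$ is continuous. Multiplying $\zeta$ by $g\in C$ rotates the entire segment by $g$. Since $C$ fixes $z(k)$,
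\begin{equation*}
F(g\zeta)=g\cdot F(\zeta),\qquad a_{g\zeta}=g\cdot a_\zeta
\end{equation*}
By Lemma~\ref{lem:borsuk}, some $F(\zeta)$ is fixed by $C$. Choose $g\in C$ with $g\cdot a_\zeta\in\mathcal{A}_i'$, and apply the segment indexed by $g\zeta$. The state before the jump is still $F(\zeta)$. Since $\kappa$ is equivariant, $C$ fixes $z(k+1)$.

Any $L$ consecutive responses include a member of each $\mathcal{A}_i'$, so~\eqref{eq:persistent} holds at every point of $\X_0$. Every $\hat x(k)$ lies in the linear subspace fixed by $C$, and $x$ does not. This proves the first claim.

An infinite closed subgroup of $G$ contains a circle. Since $\X$ spans $\R^n$, every such circle moves some point of $\X$. Statement (i) now follows from the first claim and~\eqref{eq:orbit}. Statement (ii) follows from (i) and Lemma~\ref{lem:borsuk}.
\end{proof}

The obstruction is due to symmetry alone. To show this, we use a one-directional search along a curve. Search-based observers appear in~\cite{tyukin}, and space-filling curves are used for global search in~\cite{strongin}.
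\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:compact}, there is a sampled observer on $\R^2$, with $\kappa$ and $\rho$ continuous, that converges from every initial state. There is also a symmetry-preserving one on $G\times\R^2$.
\end{theorem}
\begin{proof}
Since $\X$ is a compact connected manifold, the Hahn--Mazurkiewicz theorem gives a continuous periodic surjection $c:\R\to\X$. Let $\omega$ be an increasing homeomorphism of $[0,\infty)$ such that
\begin{equation*}
|h(c(s),u)-h(c(s'),u)|\leq\omega(|s-s'|)
\end{equation*}
for all $s$, $s'$, and $u$. Consider the observer $\hat x=c(z_1)$ with
\begin{align*}
\dot z_1&=0, & z_1^+&=z_1+\omega^{-1}\big(|a_k(x)-z_2|\big)\\
\dot z_2&=h(c(z_1),u), & z_2^+&=0
\end{align*}
Put $s_k=z_1(k)$. For $k\geq1$,
\begin{equation*}
s_{k+1}=s_k+\omega^{-1}\big(|a_k(x)-a_k(c(s_k))|\big)
\end{equation*}
Choose $s^*\geq s_1$ with $c(s^*)=x$. If $s_k\leq s^*$, then the residual is at most $\omega(s^*-s_k)$, so $s_k\leq s_{k+1}\leq s^*$. Hence, $s_k$ has a limit $s_\infty$, and the residuals tend to zero. It follows that $a_k(c(s_\infty))-a_k(x)\to0$, and~\eqref{eq:persistent} gives $c(s_\infty)=x$. The construction in Proposition~\ref{prop:lift}, with $g$ unchanged by the jumps, gives the second claim.
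\end{proof}

When $\X$ is a circle, $c$ can be its usual parameterization. In higher dimensions, $c$ is space-filling and the construction is only an existence proof. In that case, $\alpha$ is merely continuous in the coordinates that stay constant between samples, so the local Lipschitz condition must be read with respect to the moving coordinates. The flow is still unique and continuous in the initial state and the input value. These are the only regularity properties used in Theorem~\ref{thm:compact}, so both theorems hold for the same class of observers.

\begin{remark}\label{rem:sharp}
Every compact connected Lie group of positive dimension occurs in Assumption~\ref{ass:compact}. Embed it as an orthogonal matrix group, let it act on its own linear span by left multiplication, and take $\X=G$. Let $\U$ be the closed unit ball of that span, with $h(x,u)=\exp(u\tp x)$. For each such group, the cost $\dim G$ in Proposition~\ref{prop:lift} is therefore optimal for sampled observers to within two states.
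\end{remark}

\begin{remark}\label{rem:finite}
The density condition cannot simply be dropped. Suppose the $h_u$ and the constants span a finite-dimensional space. Take as observer state a function $a$ in this space and a function $S$ in the span of its pairwise products, with
\begin{equation*}
\dot a=h_u,\quad \dot S=0,\quad a^+=0,\quad S^+=S+(a_k(x)-a)^2
\end{equation*}
Let $\hat x$ be the mean of the density proportional to $\mathrm{e}^{-S}$ on $\X$. For large $k$, \eqref{eq:persistent} places $S(x')$ between two positive multiples of $k|x'-x|^2$, up to a bounded term. Hence, $\hat x\to x$ from every initial state, and the observer is symmetry-preserving on a vector space.
\end{remark}

\section{EXAMPLE: WIND DIRECTION FROM GROUND DISTANCE}\label{sec:example}

Consider a vehicle that moves at unit airspeed along a known direction $u\in S^2$. The wind has a known speed $\varepsilon\in(0,1)$ and an unknown, constant direction $x\in S^2$. The length $y$ of the path in the ground frame is sampled at integer times and satisfies
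\begin{equation}\label{eq:wind}
\dot y=|u+\varepsilon x|
\end{equation}
\begin{proposition}
The system~\eqref{eq:wind} satisfies Assumption~\ref{ass:compact} with $G=\mathsf{SO}(3)$ rotating both $x$ and $u$.
\end{proposition}
\begin{proof}
Only density needs to be checked. The generating function and the three-term recurrence for the Legendre polynomials $P_l$ give
\begin{equation*}
|u+\varepsilon x|=\sum_{l=0}^\infty(-\varepsilon)^l\Big(\frac{\varepsilon^2}{2l+3}-\frac{1}{2l-1}\Big)P_l(u\tp x)
\end{equation*}
No coefficient vanishes. By the Funk--Hecke formula, integrating $h_u$ against a spherical harmonic in $u$ returns a nonzero multiple of that harmonic. The spherical harmonics span a dense subspace of $C(S^2)$.
\end{proof}

By Theorem~\ref{thm:compact}, a rotation-invariant observer whose state is just a direction estimate converges, in the sense of Section~\ref{sec:compact}, from no initial state. Adding a covariance matrix does not help if it is initialized isotropically, because the rotations about $\hat x$ then fix the state. No invariant bank of filters on a Euclidean space converges globally, however large it is. By Theorem~\ref{thm:upper}, an invariant observer on $\mathsf{SO}(3)\times\R^2$ does. If the sensor integrated the square of the ground speed instead, Remark~\ref{rem:finite} would give a Euclidean solution.

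\section{CONCLUSIONS}\label{sec:conclusions}

When no frame is measured, preserving a symmetry can force an observer to store one. For the linear sensor, coordinate invariance costs exactly as many states as the covariance matrix of the Kalman filter. For compact groups and sampled sensors satisfying the density condition, it requires at least as many states as the group has dimensions, and it rules out global convergence on a Euclidean state space. These results explain the role of the measured frame in~\cite{hopwood} and of the group-valued state in~\cite{mahony}.

The bounds were proved for a constant unknown, so they also constrain any observer for a wider class of plants that includes these cases. Theorems~\ref{thm:noncompact}--\ref{thm:riccati} use inputs with no amplitude bound, and we have not determined the least order when only bounded, persistently exciting inputs are admitted. For proper subgroups of $\Aff(n)$ that contain the translations, the least order for the linear sensor without energy-boundedness has been determined only to within $n$ states.

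\end{document}
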